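# Inverting Sample Autocovariance Matrices of Stationary Processes Without Banding

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sample autocovariance matrix is inconsistent in operator norm, so it is usually banded before it is inverted. We study the inverse when this is not done. For causal nonlinear processes with a positive spectral density whose martingale projections are summable in $\mathcal L^\alpha$ for some $\alpha>2$, the inverse is bounded in probability between suitable Lebesgue spaces on the circle, uniformly over all dimensions $p$ up to the sample size $n$. For these processes, the Yule–Walker predictor of a growing order $p\le n$ is consistent if and only if $p/n\to0$. Its error in predicting an independent copy is asymptotically the optimal error times a finite function of $p/n$ that does not depend on the process. If the physical dependence measures are also summable in $\mathcal L^4$, Akaike's formula for this error holds whenever $p\to\infty$ and $p/n\to0$. Summability of the projections cannot be relaxed by any weights tending to zero: for each growing order $p=o(n)$, the relaxed condition admits an uncorrelated process whose fitted coefficients diverge along a subsequence.

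**Key words and phrases:** Covariance matrix, nonlinear time series, prediction, reverse Hölder inequality, short-range dependence, Yule–Walker equations.

## 1. Introduction

Wu and Pourahmadi (2009) showed that the sample autocovariance matrix of a short-range dependent process is inconsistent in operator norm, and that banding restores consistency. Their main application was linear prediction. For observations $X_1,\dots,X_n$ from a centered stationary process with autocovariances $\gamma_k$, let

$$\hat\gamma_k=\frac1n\sum_{t=1}^{n-|k|}X_tX_{t+|k|},\qquad \hat\Sigma_p=(\hat\gamma_{i-j})_{1\le i,j\le p},\qquad \hat{\mathbf a}_p=\hat\Sigma_p^{-1}(\hat\gamma_1,\dots,\hat\gamma_p)', \tag{1.1}$$

where $1\le p\le n$ and $\hat\gamma_n=0$. They remarked that $\hat{\mathbf a}_n$ can behave badly. With $2<\alpha\le4$ moments, they proved consistency of a banded version whose band grows like $o(n^{1-2/\alpha})$. This leaves open how much regularization prediction needs, and what happens with none.

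The classical theory of long autoregressions keeps $p$ far below $n$. Berk (1974) took $p^3/n\to0$ for linear processes. Shibata (1980) justified the formula of Akaike (1970), that estimation adds $\sigma^2p/n$ to the prediction error, for Gaussian processes with $p^2/n\to0$; see also Ing and Wei (2003). Jirak and Köstenberger (2024) covered nonlinear processes in that range, with more than eight moments and polynomially decaying dependence. These papers use estimators of least squares type. Xiao and Wu (2012) sharpened the operator norm bounds, and McMurry and Politis (2015) studied tapered predictors of full length. For $p$ comparable to $n$, Basak, Bose and Sen (2014) found limiting spectral distributions for linear processes, and Broersen and Wensink (1993) gave formulas for the prediction error based on simulation. A limiting spectral distribution does not determine that error, since a few very small eigenvalues can dominate it.

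We treat all $p\le n$ at once. Our assumptions are a positive spectral density and the projective condition of Hannan (1979) in $\mathcal L^\alpha$ for some $\alpha>2$. They are weaker than those of the prediction result of Wu and Pourahmadi (2009), involve no rate of decay, and allow discrete distributions. Theorem 2 shows that $\hat\Sigma_p^{-1}$, acting on Fourier coefficients, is bounded in probability from $L^q$ to $L^s$ for each $q>2$ and some $s>2$. Theorem 3 then gives the limiting estimation and prediction errors at every order. Under summable physical dependence in $\mathcal L^4$, Theorem 4 gives Akaike's formula for all growing $p=o(n)$.

These results cannot be inferred from the second-order structure. Theorem 1 shows that consistency fails for some white noise with all moments as soon as the projective condition is weakened by weights tending to zero, however slowly the order grows. In this sense short-range dependence is the exact boundary.

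Our method does not compare $\hat\Sigma_p$ with its population counterpart. We show that the periodogram is rarely small on long runs of frequencies, and that solutions of the sample normal equations satisfy a reverse Hölder inequality. The closest deterministic result is that of Alexis, Aptekarev and Denisov (2019), who bound orthogonal polynomials in weighted $L^s$, $s>2$, for Muckenhoupt $A_2$ weights. Our control of the periodogram holds only above a random scale. The use of the lemma of Gehring (1973) above such a scale is borrowed from stochastic homogenization; see Armstrong and Dario (2018).

Section 2 contains the counterexample and the bound for the inverse. Section 3 treats the finite predictor, and Section 4 gives rates of convergence.

## 2. Main Results

Let $\varepsilon_t$ be iid, let $\xi_t=(\dots,\varepsilon_{t-1},\varepsilon_t)$, and suppose that

$$X_t=g(\xi_t),\qquad \mathrm EX_t=0. \tag{2.1}$$

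Write $\|Z\|_\alpha=(\mathrm E|Z|^\alpha)^{1/\alpha}$ and $\mathcal P_kZ=\mathrm E(Z|\xi_k)-\mathrm E(Z|\xi_{k-1})$. The physical dependence measure $\delta_\alpha(t)$ of Wu (2005) is the $\mathcal L^\alpha$ norm of the change in $X_t$ when $\varepsilon_0$ is replaced by an independent copy. Put

$$\Theta_\alpha(X)=\sum_{t\ge0}\|\mathcal P_0X_t\|_\alpha,\qquad \Delta_\alpha(X)=\sum_{t\ge0}\delta_\alpha(t),\qquad f(\theta)=\sum_k\gamma_ke^{ik\theta}.$$

Then $\Theta_\alpha\le\Delta_\alpha$ and $\sum_k|\gamma_k|\le\Theta_2^2$, and $f/(2\pi)$ is the spectral density. Our condition is

$$\Theta_\alpha(X)<\infty\ \text{ for some }\alpha>2,\qquad f_0:=\min_\theta f(\theta)>0. \tag{2.2}$$

**Example 1.** Wu and Pourahmadi (2009) verify $\Delta_\alpha<\infty$ for Lipschitz functions of short-memory linear processes and for contracting iterated random functions. If $\alpha>2$ and $f_0>0$, these processes satisfy (2.2) after centering.

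**Example 2.** Let $X_t=\sum_{j\ge0}\psi_je_{t-j}$, where $e_t\in\mathcal L^\alpha$, $\alpha>2$, is a nonzero process of the form (2.1) with $\mathrm E(e_t|\xi_{t-1})=0$. If $\sum|\psi_j|<\infty$ and $\sum\psi_je^{ij\theta}$ has no zeros, then (2.2) holds, however persistent the volatility of $e_t$.

For a $2\pi$-periodic function $v$, let $\int v$ be its mean over a period, $|v|_q=(\int|v|^q)^{1/q}$ and $c_k(v)=\int v\zeta^{-k}$, where $\zeta=e^{i\theta}$. Polynomials are evaluated at $\zeta$. For a vector $b$, $|b|$ is the Euclidean norm, $|b|_{\max}=\max_t|b_t|$ and $\langle b,X\rangle=\sum_{t=1}^nb_tX_t$. Let

$$S(\theta)=n^{-1/2}\sum_{t=1}^nX_t\zeta^t,\qquad I=|S|^2,\qquad \hat A_p=1-\sum_{j=1}^p\hat a_{jp}\zeta^j,\qquad D_p=\sum_{|k|\le p}(\hat\gamma_k-\gamma_k)\zeta^k.$$

Thus $c_k(I)=\hat\gamma_k$, and (1.1) says that $c_k(I\hat A_p)=0$ for $1\le k\le p$. The matrix $\hat\Sigma_p$ is invertible unless the sample is zero, in which case we set $\hat{\mathbf a}_p=0$.

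For processes $Y,Z$ of the form (2.1), the coupling argument in Lemma 1 of Wu and Pourahmadi (2009) gives

$$\Big\|\sum_{t=1}^n(Y_tZ_{t+k}-\mathrm EY_tZ_{t+k})\Big\|_2\le2\sqrt n\,\Delta_4(Y)\Delta_4(Z). \tag{2.3}$$

In particular, $\mathrm E|D_p|_2^2=O(p/n)$ if $\Delta_4(X)<\infty$.

We begin with the negative result. It uses slowly switching regimes, a device familiar from counterexamples in ergodic forecasting (Györfi, Morvai and Yakowitz (1998)).

**Theorem 1.** *Let $0\le w_t\to0$, $p_n\to\infty$ and $p_n/n\to0$. There is a process (2.1) with all moments, with $\gamma_0>0$ and $\gamma_k=0$ for $k\ne0$, and with $\sum_tw_t\|\mathcal P_0X_t\|_\alpha<\infty$ for every $\alpha$, such that $|\hat{\mathbf a}_{p_n}|\to\infty$ in probability along a subsequence.*

**Proof.** Let $\varepsilon_t$ have countably many independent components, the first being a random sign $Y^{(1)}_t$. Suppose that $Y=Y^{(k-1)}$ has been built from the first $k-1$ components. Suppose also that it is bounded, centered and uncorrelated, with variance at least 1, that $\Delta_4(Y)<\infty$, and that $\mathrm E(Y_t|\xi_{-1})=0$ for all $t\ge m$.

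Use component $k$ to drive a stationary chain $\omega_t$ on $\{\pi j/J:0\le j<2J\}$. At each step it is redrawn uniformly with probability $\lambda$ and is otherwise unchanged. Set

$$Y^{(k)}=Y-Z,\qquad Z_t=\sum_{j=1}^J\phi_j(\omega_t)Y_{t-j},\qquad \phi_j(\omega)=\frac2J\cos(j\omega).$$

The $\phi_j$ are centered and orthogonal under the uniform law. So $Z$ is uncorrelated, and is uncorrelated with $Y$. Changing $\varepsilon_0$ affects $\omega_t$ with probability at most $(1-\lambda)^t$, whence $\Delta_4(Z)<\infty$. For $s\le t$,

$$\mathrm E(Z_t|\xi_s)=(1-\lambda)^{t-s}\sum_j\phi_j(\omega_s)\mathrm E(Y_{t-j}|\xi_s).$$

Hence $Y^{(k)}$ inherits the properties of $Y$, and $\mathcal P_0Z_t=0$ for $t>m+J$. Letting $\lambda\to0$ in this formula shows that $\max_t\|\mathcal P_0Z_t\|_k\le3\Theta_k(Y)/J$ for all $\lambda\le\lambda(J)$. Burkholder's inequality then gives $\|Z_0\|_k=O(J^{-1/2})$. Since $w_t\to0$, for any prescribed $\eta_k\in(0,2^{-k}]$ we can fix $J\ge k$ such that

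$$\|Z_0\|_k+\sum_tw_t\|\mathcal P_0Z_t\|_k\le\eta_k\qquad\text{for all }\lambda\le\lambda(J). \tag{2.4}$$

Consider the process obtained by freezing $\omega_t$ at a state $\omega\notin\{0,\pi\}$. As $\sum_j\phi_j(\omega)e^{ij\omega}=1$, its function $f$ is a nonzero, nonnegative trigonometric polynomial with a zero. Thus $\int1/f=\infty$.

We claim that $|\hat{\mathbf a}_{p_n}|\to\infty$ in probability for the frozen process. Otherwise, by (2.3), there are a sample path and a subsequence along which $|D_{p_n}|_2\to0$ and $\hat A_{p_n}$ converges weakly in $L^2$ to some $A$. This limit has no negative frequencies, $c_0(A)=1$, and $c_j(fA)=0$ for all $j\ge1$. The real function $f|A|^2=(fA)\bar A$ then has no positive frequencies, so it is a positive constant. This contradicts $\int1/f=\infty$.

Choose $n_k>n_{k-1}$ so that $\mathrm P(|\hat{\mathbf a}_{p_{n_k}}|>k)>1-1/k$ for each frozen process. Then choose $\lambda\le\min\{\lambda(J),1/(kn_k)\}$. For $Y^{(k)}$ the same probability exceeds $1-3/k$. The event is open in $\mathbb R^{n_k}$, so this strict inequality persists for $X=\lim_kY^{(k)}$ if $\eta_{k+1},\eta_{k+2},\dots$ are small enough. The other assertions follow from (2.4). ∎

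The positive result requires four lemmas. From now on we assume (2.2) and put $\kappa=1-2/\alpha$. The first lemma adapts a self-normalized inequality of Bercu and Touati (2008).

**Lemma 1.** *Let $\eta>0$.*

(i) *If $Y$ has the form (2.1) and $\Theta_\alpha(Y)\le\eta$, there are random variables $U_t\ge0$ and events $\Omega_n(Y)$ of probability tending to 1 such that, for $Q(b)=\sum_tb_t^2U_t$ and all $b\in\mathbb R^n$,*

$$\mathrm Ee^{\langle b,Y\rangle-Q(b)}\le1,\qquad Q(b)\le2\eta^2(n|b|_{\max}^2)^{1-\kappa}|b|^{2\kappa}\ \text{ on }\Omega_n(Y). \tag{2.5}$$

(ii) *One can write $X=X'+X''$, with both terms of the form (2.1), so that $\Theta_\alpha(X'')\le\eta$ and, for sufficiently small $|b|_{\max}$,*

$$\mathrm Ee^{i\langle b,X'\rangle}=\exp\{-\tfrac12\mathrm{var}\langle b,X'\rangle+O(n|b|_{\max}^3)\}. \tag{2.6}$$

**Proof.** (i) Let $d_j=\mathcal P_j\langle b,Y\rangle$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, successive conditioning and Fatou's lemma give

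$$\mathrm E\exp\Big[\langle b,Y\rangle-\tfrac12\sum_j\{d_j^2+\mathrm E(d_j^2|\xi_{j-1})\}\Big]\le1.$$

Put $\vartheta_i=\|\mathcal P_0Y_i\|_\alpha$ and omit indices with $\vartheta_i=0$. By Schwarz's inequality, $d_j^2\le\eta\sum_{t\ge j}b_t^2(\mathcal P_jY_t)^2/\vartheta_{t-j}$. So the first bound holds with

$$U_t=\frac\eta2\sum_i\vartheta_i^{-1}\big[(\mathcal P_{t-i}Y_t)^2+\mathrm E\{(\mathcal P_{t-i}Y_t)^2|\xi_{t-i-1}\}\big].$$

This sequence is stationary and ergodic, with $\|U_0\|_{\alpha/2}\le\eta^2$. Take $\Omega_n(Y)=\{n^{-1}\sum_{t=1}^nU_t^{\alpha/2}\le(2\eta^2)^{\alpha/2}\}$ and apply Hölder's inequality.

(ii) Let $Y_0$ be a bounded function of finitely many coordinates of $\xi_0$, and put $X_0'=Y_0-\mathrm E(Y_0|\xi_{-J-1})$. Then

$$\Theta_\alpha(X-X')\le2(J+1)\|X_0-Y_0\|_\alpha+\sum_{t>J}\|\mathcal P_0X_t\|_\alpha,$$

which is at most $\eta$ for suitable $J$ and $Y_0$. For a sum of $n$ variables bounded by $a$, with a dependency graph of maximal degree $d$, the $r$th cumulant is at most $2^{r-1}r^{r-2}n(d+1)^{r-1}a^r$ in modulus (Féray, Méliot and Nikeghbali (2016, Chap. 9)). Summing the cumulant series gives (2.6). ∎

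For $h>0$ define the Poisson integral

$$\Pi_hv(\theta)=\int_{\mathbb R}v(\theta+x)\frac{h\,dx}{\pi(h^2+x^2)},$$

which is the harmonic extension of $v$ to $e^{-h+i\theta}$. We have $\Pi_h\Pi_{h'}=\Pi_{h+h'}$. For $v\ge0$, comparison of kernels gives

$$\Pi_hv\le\max(h/h',h'/h)\,\Pi_{h'}v,\qquad \Pi_hv(\theta')\le(1+|\theta-\theta'|/h)^2\,\Pi_hv(\theta). \tag{2.7}$$

The average of $v$ over $[\theta-h,\theta+h]$ is at most $\pi\Pi_hv(\theta)$. Conversely, $\Pi_hv(\theta)$ is at most twice the supremum of such averages over radii at least $h$.

For a nonzero polynomial $u$ of degree at most $p$,

$$\log|u|^2\le ph+\Pi_h\log|u|^2. \tag{2.8}$$

Indeed, $|u|$ is a constant times a product of at most $p$ factors $|1-a\zeta|$ with $|a|\le1$, and $|1-\rho z|^2-\rho|1-z|^2=(1-\rho)(1-\rho|z|^2)\ge0$ for $|z|\le1$ and $\rho=e^{-h}$.

**Lemma 2.** *There are $c,C>0$ such that, for $1\le\ell\le n$, $x\ge C$ and all $\theta$,*

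$$\mathrm P\{\Pi_{\ell/n}I(\theta)>x,\ \Omega_n(X)\}\le\exp(-c\ell^\kappa x).$$

**Proof.** We use the method of mixtures (de la Peña, Klass and Lai (2004)). Write $\Pi_{\ell/n}I(\theta)=|y|^2$, where $y=B^{1/2}(X_1,\dots,X_n)'$ and

$$B_{st}=n^{-1}e^{-|s-t|\ell/n}\cos\{(s-t)\theta\}.$$

The matrix $B$ is nonnegative definite, with diagonal $1/n$ and norm at most $3/\ell$. Apply Lemma 1(i) with $\eta=\Theta_\alpha(X)$. On $\Omega_n(X)$, the matrix $T=B^{1/2}\mathrm{diag}(U_t)B^{1/2}$ has trace at most $2\eta^2$ and norm at most $6\eta^2\ell^{-\kappa}$.

Let $\tau=\ell^\kappa/(12\eta^2)$. The average of $e^{\langle b,X\rangle-Q(b)}$ over $b\sim N(0,\tau B)$ has mean at most 1 and equals

$$\det(1+2\tau T)^{-1/2}\exp\{\tfrac\tau2y'(1+2\tau T)^{-1}y\}.$$

On $\Omega_n(X)$ this is at least $\exp(\tau|y|^2/4-2\eta^2\tau)$. Markov's inequality finishes the proof. ∎

Let $\theta_j=2\pi j/n$. An *$\ell$-cell* is a set of integers $J=\{j:|j-j_0|<\ell\}$, where $j_0$ is a positive odd multiple of the integer $\ell$ and $j_0+\ell\le n/2$. Call it *$\delta$-quiet* if $I(\theta_j)\le\delta^2$ for all $j\in J$. The next lemma takes the place of a smoothness assumption on the distribution of the process.

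**Lemma 3.** *For each $K\ge1$ there are $\delta\in(0,1)$ and events $\Omega_n'$ of probability tending to 1 with the following property for large $n$. For any family of $N$ $\ell$-cells and positive integers $\nu,k$ with $k\le\nu^\kappa$ and $k\ell\le n^{1/7}$,*

$$\mathrm P(\text{at least }2\nu-1\text{ of them are }\delta\text{-quiet},\ \Omega_n')\le(Ne^{-K\ell}/\nu)^k.$$

**Proof.** Let $\psi(y)=\ell^{-1}\sum_{|j|<\ell}(1-|j|/\ell)e^{2\pi ijy}$. Then $\psi\ge0$ and $\sum_{a=1}^\ell\psi(y-a/\ell)=1$. For $x\in\mathbb R^\ell$, let $b_J(x)\in\mathbb R^n$ have coordinates

$$\sqrt{\ell/n}\,\cos(t\theta_{j_0})\sum_{a=1}^\ell x_a\psi(t/n-a/\ell).$$

This vector lies in the span of the $(e^{\pm it\theta_j})_t$, $j\in J$. So vectors from different cells are orthogonal. By Parseval's identity and $1/2\le y^2+(1-y)^2\le1$ on $[0,1]$,

$$|x|^2/4\le|b_J(x)|^2\le|x|^2/2,\qquad |b_J(x)|_{\max}\le\sqrt{\ell/n}\,|x|_{\max}. \tag{2.9}$$

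Write $\langle b_J(x),Y\rangle=\sum_ax_aZ_{J,a}(Y)$ and $Z_J(Y)=\sum_a|Z_{J,a}(Y)|$. If $J$ is quiet, the projection of the sample on the above span has norm at most $2\delta\sqrt\ell$, so $Z_J(X)\le2\delta\ell$.

Take the decomposition in Lemma 1(ii), with $\eta\le\sqrt{f_0}/2$ to be chosen after $\delta$. Then $\mathrm{var}\langle b,X'\rangle\ge f_0|b|^2/4$. Let $\Omega_n'=\Omega_n(X'')$. Among $2\nu-1$ quiet cells, either $\nu$ satisfy $Z_J(X')\le3\delta\ell$, or $\nu$ satisfy $Z_J(X'')\ge\delta\ell$.

For the first case, fix $k$ distinct cells. If they all satisfy the inequality, then $d=\lceil k\ell/2\rceil$ of the $k\ell$ variables $Z_{J,a}(X')$ have modulus at most $6\delta$. For a fixed vector $Z$ of $d$ such variables, smoothing with a product of Fejér kernels gives Esseen's bound

$$\mathrm P(|Z|_{\max}\le6\delta)\le(12\delta)^d\int_{|x|_{\max}\le1/(6\delta)}|\mathrm Ee^{ix'Z}|\,dx.$$

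Here $x'Z=\langle b,X'\rangle$ with $n|b|_{\max}^3=O\{(k\ell)^3n^{-1/2}\}\to0$. By (2.6) and (2.9), the integrand is at most $2\exp(-f_0|x|^2/32)$ for large $n$. So the probability for the $k$ cells is at most $2^{k\ell+1}(C\delta)^d$, where $C$ depends only on $f_0$. Choose $\delta$ so that this is at most $e^{-(K+2)k\ell}$. Counting $k$-subsets, the first case has probability at most

$$\binom Nk\binom\nu k^{-1}e^{-(K+2)k\ell}\le e^{-1}(Ne^{-K\ell}/\nu)^k.$$

For the second case we sample the cells at random, as in Maurey's empirical method. Let $Q$ belong to $X''$ and put $\lambda=\delta/(8\eta^2)$. Let $\Phi$ be the average of $\exp\{\lambda\langle b,X''\rangle-\lambda^2Q(b)\}$ over the $(N2^\ell)^k$ choices of $b=\sum_{i=1}^kb_{J_i}(x^{(i)})$, with $J_i$ in the family and $x^{(i)}\in\{-1,1\}^\ell$. Then $\mathrm E\Phi\le1$.

Suppose the second case occurs on $\Omega_n'$. For each of the $\nu$ cells choose signs giving a vector $b_J$ with $\langle b_J,X''\rangle\ge\delta\ell$. Let $\bar b$ be the mean of these orthogonal vectors. By (2.5) and (2.9),

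$$Q(b_J)\le2\eta^2\ell,\qquad Q(\bar b)\le2\eta^2\ell\nu^{-\kappa}.$$

Over the $\nu^k$ sums formed from these vectors, $Q$ therefore has average at most $2\eta^2\ell(k+k^2\nu^{-\kappa})\le4\eta^2k\ell$. Jensen's inequality gives

$$\Phi\ge\{\nu/(N2^\ell)\}^k\exp\{\delta^2k\ell/(16\eta^2)\}.$$

Choose $\eta$ with $\delta^2/(16\eta^2)\ge K+2$. By Markov's inequality, the second case has probability at most $2e^{-2}(Ne^{-K\ell}/\nu)^k$. Adding the two bounds proves the lemma. ∎

With $\log^-x=\max(-\log x,0)$, define

$$\Gamma_\ell=\Pi_{\ell/n}\log^-I,\qquad W_0=\inf_{\ell\ge1}\ell\,e^{\ell+\Gamma_\ell}.$$

**Lemma 4.** *There are a constant $M$ and random periodic functions $h_1\ge1/n$, with Lipschitz constant $1/2$, such that with probability tending to 1,*

$$\Pi_hI(\theta)\le M,\qquad \Pi_h\log^-I(\theta)\le M\qquad\text{for all }\theta\text{ and }h\ge h_1(\theta). \tag{2.10}$$

*For every $q<\infty$, the norms $|I|_q$, $|W_0|_q$ and $|nh_1|_q$ are $O_P(1)$.*

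**Proof.** By (2.8), $I\le e\Pi_{1/n}I$. Lemma 2 shows that $|\Pi_{1/n}I|_q$, and hence $|I|_q$, is $O_P(1)$.

Take $K,\delta$ as in Lemma 3, and let $\ell$ run over powers of 2 up to some $\bar\ell\in[\log^2n,2\log^2n)$. Let $\Omega$ be the part of $\Omega_n(X)\cap\Omega_n'$ on which no $\bar\ell$-cell is quiet. Lemma 3 with $\nu=k=1$ gives $\mathrm P(\Omega)\to1$.

For $\theta\in[0,\pi]$, let $J_\ell(\theta)$ be an $\ell$-cell with central frequency nearest to $\theta$. Its frequencies are within $8\pi\ell/n$ of $\theta$. Extend $J_\ell$ evenly and periodically. On $\Omega$, let $\ell_*(\theta)$ be the least $\ell$ for which $J_\ell(\theta)$ is not quiet. Then

$$\mathrm P\{\ell_*(\theta)=2\ell,\ \Omega\}\le e^{-K\ell}.$$

Apply (2.8) to $S$, with $h=\ell_*/n$, at a frequency of that cell where $I>\delta^2$. Move the result to $\theta$ by (2.7), and use Jensen's inequality for the positive part of $\log I$. This yields

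$$\Gamma_{\ell_*}\le C_0\{\ell_*+\log(1/\delta)+\log(1+\Pi_{1/n}I)\} \tag{2.11}$$

with an absolute constant $C_0$. Hence

$$W_0\le\delta^{-C_0}e^{(C_0+2)\ell_*}(1+\Pi_{1/n}I)^{C_0}.$$

Taking $K>4q(C_0+2)$ and using Schwarz's inequality, we get $|W_0|_q=O_P(1)$.

In the rest of the proof $K$ is an absolute constant, fixed below. By (2.7) and (2.11), $\Gamma_1\le\ell_*\Gamma_{\ell_*}\le C(\ell_*^2+\Pi_{1/n}I)$. Therefore

$$\Pi_h\log^-I\le2\Pi_h\Gamma_1\le C\,\Pi_h(\ell_*^2+I),\qquad h\ge1/n. \tag{2.12}$$

Consider dyadic arcs of length $2\pi L/n$, where $L=n2^{-j}\ge1$ and $j\ge0$. Call an arc *bad* if the average of $\ell_*^2+I$ over it exceeds $M_0$. We claim that, for a suitable constant $M_0$ and every $q$,

$$\mathrm P(\text{the arc is bad},\ \Omega)\le C_qL^{-q}. \tag{2.13}$$

Lemma 2 handles the average of $I$. For the other term, use

$$\ell_*^2\le1+\sum_\ell4\ell^2\mathbf 1\{J_\ell\text{ is quiet}\}.$$

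On the arc, $J_\ell$ takes $N\le C_1(1+L/\ell)$ values, each on a fraction at most $C_1\ell/L$ of it, where $C_1$ is absolute.

The probability that any of these cells with $\ell\ge L^{1/10}$ is quiet is at most $CL\exp(-L^{1/10})$. For $\ell<L^{1/10}$, apply Lemma 3 with $\nu=\lceil L\ell^{-4}\rceil$ and $k=\lfloor L^{\kappa/40}\rfloor$. Since $N/\nu\le2C_1\ell^3$, we can fix $K$ so that the bound there is at most $2^{-k}$. Outside the exceptional event, $J_\ell$ is quiet on a fraction at most $4C_1\ell^{-3}$ of the arc. Summing over dyadic $\ell$ proves (2.13). In particular, with probability tending to 1 the whole circle is not bad, and we now assume this.

Writing $|\mathsf A|$ for the length of an arc, put

$$h_1(\theta)=\max\Big[\frac{4\pi}n,\ \max_{\mathsf A\text{ bad}}\Big\{3|\mathsf A|-\frac12\mathrm{dist}(\theta,\mathsf A)\Big\}\Big].$$

If $h_1(\theta)\le\rho<4\pi$, no dyadic arc with length in $(\rho/2,\rho]$ that meets $[\theta-\rho,\theta+\rho]$ is bad. The average of $\ell_*^2+I$ over this interval is then at most $2M_0$. For $\rho\ge4\pi$ the same bound follows by covering with full periods. So (2.12) gives (2.10).

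Finally, $\int(nh_1)^q\le C_q(1+\sum_{\mathsf A\text{ bad}}L^q|\mathsf A|)$. This has bounded expectation on $\Omega$, by (2.13) with exponent $q+1$. ∎

For a function $r$, let $\hat\Sigma_p^{-1}r$ be the polynomial of degree less than $p$ whose coefficient vector is $\hat\Sigma_p^{-1}(c_0(r),\dots,c_{p-1}(r))'$.

**Theorem 2.** *Assume (2.1) and (2.2). For every $q>2$ there are $s\in(2,q)$ and random variables $\Lambda_n=O_P(1)$ such that, with probability tending to 1,*

$$|\hat\Sigma_p^{-1}r|_s\le\Lambda_n|r|_q\qquad\text{for all }1\le p\le n\text{ and }r\in L^q.$$

**Proof.** The argument is deterministic on the event (2.10). Let $u=\hat\Sigma_p^{-1}r$, which we may assume is nonzero, and put

$$v=|u|^2I,\qquad h_0=\max(h_1,1/p),\qquad v^*(\theta)=\sup_{h\ge h_0(\theta)}\Pi_hv(\theta),\qquad F=|ur|+|r|^2.$$

*Step 1: a pointwise bound.* By (2.8), Jensen's inequality and (2.7), for every $\ell\ge1$,

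$$|u|^2\le e^{\ell+\Gamma_\ell}\Pi_{\ell/n}v\le\ell e^{\ell+\Gamma_\ell}\Pi_{1/n}v.$$

So $|u|^2\le W_0\Pi_{1/n}v$. Insert this in the right side of (2.8), with $h=1/p$. Since $ph_0\le nh_1$, we obtain

$$|u|^2\le e(\Pi_{1/p}W_0)(\Pi_{1/p+1/n}v)\le Wv^*,\qquad W:=e\,nh_1\Pi_{1/p}W_0\ge1. \tag{2.14}$$

For each finite $a\ge1$, $|W|_a\le e|nh_1|_{2a}|W_0|_{2a}=O_P(1)$, uniformly in $p$.

*Step 2: a reverse Hölder inequality.* The function $y=Iu-r$ has no frequencies in $\{0,\dots,p-1\}$. Write $y=y_-+\zeta^py_+$, where $y_-$ has negative and $y_+$ has nonnegative frequencies. Let $\tilde u$ be the polynomial $\zeta^p\bar u$.

Fix $\theta$ and $h\ge h_0(\theta)$, and let $\Pi$ denote the harmonic extension to $z=e^{-h+i\theta}$. It is multiplicative on analytic functions and on their conjugates. Hence

$$\Pi(\bar uy)=\overline{\Pi u}\,\Pi y_-+\Pi\tilde u\,\Pi y_+,$$

$$\Pi y=\Pi y_-+z^p\Pi y_+,\qquad \Pi(\zeta^{-p}y)=\bar z^p\Pi y_-+\Pi y_+.$$

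As $|z|^p\le1/e$, the last two identities and (2.10) give

$$|\Pi y_-|+|\Pi y_+|\le4\Pi|y|\le4(M\Pi v)^{1/2}+4\Pi|r|.$$

By subharmonicity and (2.10), both $|\Pi u|$ and $|\Pi\tilde u|$ are at most $\exp(\Pi\log|u|)\le e^{M/2}\Pi\sqrt v$. Since $v=\bar uy+\bar ur$, absorbing the factor $(\Pi v)^{1/2}$ gives

$$\Pi_hv(\theta)\le C\big[\{\Pi_h\sqrt v(\theta)\}^2+\Pi_hF(\theta)\big],\qquad h\ge h_0(\theta), \tag{2.15}$$

where $C$ depends only on $M$.

*Step 3: higher integrability.* We adapt the maximal function proof of Gehring's lemma (Iwaniec (1998)). Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, and let $\mathcal A\varphi(x)$ be the average of $\varphi\ge0$ over $[x-h_0(x),x+h_0(x)]$. Below, $\asymp$ involves absolute constants.

If $|x'-x|\le h_0(x)$ and $h\ge h_0(\theta)$, the Lipschitz property gives $h_0(x')\asymp h_0(x)$ and $h+|x'-\theta|\asymp h+|x-\theta|$. For given $x'$, the set of such $x$ has length $\asymp h_0(x')$. By Fubini's theorem,

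$$\Pi_h\mathcal A\varphi(\theta)\asymp\Pi_h\varphi(\theta)\quad\text{for }h\ge h_0(\theta),\qquad \int\mathcal A\varphi\asymp\int\varphi.$$

Let $w=\mathcal Av$. We also have $w(x)\le Cv^*(\theta)$ for $|x-\theta|\le h_0(\theta)$, so $\mathcal Mw\asymp v^*$. Since $\mathcal A\sqrt v\le\sqrt w$, (2.15) implies

$$\mathcal Mw\le C\{(\mathcal M\sqrt w)^2+\mathcal MF\}.$$

The maximal inequality in $L^{2+2\epsilon}$ now gives, for $0<\epsilon\le1$,

$$\int(\mathcal Mw)^{1+\epsilon}\le C_2\int w^{1+\epsilon}+C_2\int(\mathcal MF)^{1+\epsilon}, \tag{2.16}$$

where $C_2\ge1$ depends only on $M$.

For $\lambda\ge\int w$, the Calderón–Zygmund decomposition gives $\int w\mathbf 1\{w>\lambda\}\le2\lambda\int\mathbf 1\{\mathcal Mw>\lambda/2\}$ (Stein (1969)). Integrating against $\epsilon\lambda^{\epsilon-1}d\lambda$,

$$\int w^{1+\epsilon}\le\Big(\int w\Big)^{1+\epsilon}+8\epsilon\int(\mathcal Mw)^{1+\epsilon}. \tag{2.17}$$

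Fix $\epsilon\le1/(16C_2)$ with $2+2\epsilon<q$. The function $w$ is bounded, and $\int v=\int\bar ur\le\int F$. So (2.16) and (2.17) yield $|v^*|_{1+\epsilon}\le C|F|_{1+\epsilon}$.

By (2.14), $F\le\eta v^*+(1+1/\eta)W|r|^2$ for every $\eta>0$. Taking $\eta$ small gives

$$|v^*|_{1+\epsilon}\le C\,\big|W|r|^2\big|_{1+\epsilon}.$$

Let $s=2+\epsilon$. Then (2.14) and two applications of Hölder's inequality give $|u|_s^2\le C|W|_a^2|r|_q^2$ for a finite $a=a(\epsilon,q)$. ∎

## 3. The Finite Predictor Coefficients Without Banding

Let $\mathbf a_p$ and $\mathbf a$ be the coefficients of the best linear predictors from $p$ past values and from the infinite past. Let $A_p$ and $A$ be the corresponding error filters, and $\sigma_p^2$ and $\sigma^2$ their mean squared errors. Finite vectors are padded with zeros. Since $\sum|\gamma_k|<\infty$ and $f_0>0$, both $A$ and $1/A$ have absolutely summable Taylor coefficients, $f=\sigma^2/|A|^2$, and $\mathbf a_p\to\mathbf a$ in $\ell^1$ (Baxter (1962)).

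Define

$$\hat\sigma_p^2=\int I|\hat A_p|^2,\qquad \mathrm{PE}_p=\int f|\hat A_p|^2.$$

These are the residual variance and, as in Shibata (1980), the conditional mean squared error of the fitted predictor on an independent copy of the process.

Their limits come from a version of Szegő's extremal problem. Let $G(x)=\int_0^1e^{ixt}\,d\mathbb B(t)$, where $\mathbb B$ is a complex Brownian motion with $\mathrm E|\mathbb B(t)|^2=t$. This is a stationary process with paths in $\mathcal C=C(\mathbb R,\mathbb C)$, which we equip with locally uniform convergence. Put $\tau_xG=G(x+\cdot)$.

The spectral measure $\mu_H$ of a functional $H=H(G)$ is defined by $\mathrm EH(\tau_xG)\overline{H(G)}=\int e^{ixy}\mu_H(dy)$. Let $\mathcal H_c$ consist of the functionals with mean 1, a finite moment of some order above 2, and $\mu_H$ supported in $[0,c]$. Set

$$V(c)=\inf_{H\in\mathcal H_c}\mathrm E|G(0)H|^2,\qquad0\le c\le1. \tag{3.1}$$

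**Theorem 3.** *The infimum in (3.1) is attained at a unique $H_c$. The functions $V(c)$ and $R(c)=\mathrm E|H_c|^2$ are finite and continuous on $[0,1]$, with $V(0)=R(0)=1$ and $0<V(c)<1<R(c)$ for $c>0$. Under (2.1) and (2.2), uniformly in $1\le p\le n$,*

$$\hat\sigma_p^2=\sigma_p^2V(p/n)+o_P(1),\qquad \mathrm{PE}_p=\sigma_p^2R(p/n)+o_P(1),$$

$$|\hat{\mathbf a}_p-\mathbf a_p|^2=(1+|\mathbf a_p|^2)\{R(p/n)-1\}+o_P(1).$$

**Proof.** *Step 1: the local limit.* This step is a local version of the central limit theorem for Fourier transforms; compare Peligrad and Wu (2010). Let $G_n=S/\sqrt f$ and $G_n^\theta=G_n(\theta+\cdot/n)$. Suppose none of $2\theta$, $2\theta'$, $\theta\pm\theta'$ lies in $2\pi\mathbb Z$. By summability of $\gamma_k$, the second moments of $(G_n^\theta,G_n^{\theta'})$ converge to those of two independent copies of $G$.

Lemma 1(ii), with $\eta\to0$, shows that the finite-dimensional limits are Gaussian. Tightness follows from

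$$\mathrm E|S(\theta+x/n)-S(\theta+y/n)|^2\le|x-y|^2\max f.$$

Computing means and variances, we find that for bounded continuous $\Phi$,

$$\int\Phi(\theta,G_n^\theta)\to\int\mathrm E\,\Phi(\theta,G) \tag{3.2}$$

in probability. So every subsequence has a further one along which, almost surely, (3.2) holds for all such $\Phi$ and $\hat\gamma_k\to\gamma_k$ for all $k$.

Since $\hat A_p=1-\zeta\hat\Sigma_p^{-1}(\zeta^{-1}I)$, Theorem 2 and Lemma 4 give an $s>2$ for which

$$\max_{p\le n}|\hat A_p|_s+|I|_4=O_P(1). \tag{3.3}$$

It is therefore enough to argue along a sample path and a sequence of $n$ for which these limits hold and the left side of (3.3) is bounded. Suppose first that $p\to\infty$ and $p/n\to c$. For a functional $F$, write $F_n(\theta)=F(G_n^\theta)$.

*Step 2: test functions.* For a Schwartz function $k$, put $k*F=\int_{\mathbb R}k(x)F\circ\tau_x\,dx$ and $\tilde k(y)=\int_{\mathbb R}k(x)e^{ixy}dx$. Then

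$$c_j\{(k*F)_n\}=\tilde k(j/n)\,c_j(F_n). \tag{3.4}$$

Let $\mathcal D_c$ be the set of all $k*F$ with $F$ bounded and continuous and $\tilde k$ compactly supported in $(0,c)$. Let $\mathcal D_0=\{0\}$. We claim that if $H\in\mathcal H_c\cap\mathcal L^a$, $a>2$, then $H-1$ lies in the closure of $\mathcal D_c$ in $\mathcal L^{a'}$ for $2\le a'<a$.

The Gaussian process $G$ is mixing, so $\mu_{H-1}$ has no atoms. This settles $c=0$. For $c>0$, take a smooth $\chi$ equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Apply to $H$ the spectral multiplier

$$1-\chi(y/\eta)-\chi\{(y-c)/\eta\},\qquad 0<\eta<c/4.$$

It is convolution with a measure whose total variation is bounded in $\eta$. The result $H^\eta$ is thus bounded in $\mathcal L^a$. As $\eta\to0$ it tends to $H-1$ in $\mathcal L^2$, and hence in $\mathcal L^{a'}$. Its spectrum lies in $[\eta,c-\eta]$, so $H^\eta=k*H^\eta$ for an admissible $k$. Approximating the inner $H^\eta$ in $\mathcal L^a$ by bounded continuous functionals proves the claim.

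*Step 3: the weak limit.* Put $B_n=\hat A_p/A$, so that $\int B_n=1$. By (3.2) and (3.3), $\limsup|\int B_nF_n|\le C\|F\|_{s/(s-1)}$ for bounded continuous $F$. By separability, along a further subsequence there is $H\in\mathcal L^s$ with

$$\int B_nF_n\to\mathrm E(HF)\qquad\text{for all such }F.$$

In particular $\mathrm EH=1$. By truncation and (3.3), this limit and (3.2) extend to the functionals $|G(0)|^2F$.

Let $\tilde k$ have compact support disjoint from $[0,c]$. Since $1/A$ is a uniform limit of polynomials, (3.4) gives $\int B_n\overline{(k*F)_n}\to0$. So $H$ is orthogonal to all these $k*F$, which means that $H\in\mathcal H_c$.

The Yule–Walker equations say that $\int I\hat A_p\bar u=\hat\sigma_p^2\,\overline{c_0(u)}$ for polynomials $u$ of degree at most $p$. Let $m=\min(p,\lfloor\sqrt n\rfloor)$ and $\phi\in\mathcal D_c$. By (3.4), for large $n$ we may take $u=A_m$ and $u=A_m\phi_n$. We have $A_m\to A$ uniformly and $I\hat A_p\bar A=\sigma^2|G_n|^2B_n$. It follows that

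$$\hat\sigma_p^2\to\sigma^2\mathrm E\{|G(0)|^2H\},\qquad \mathrm E\{|G(0)|^2H\bar\phi\}=0. \tag{3.5}$$

By Step 2, the second relation extends to $\phi=H'-1$ for every $H'\in\mathcal H_c$. Hence

$$\mathrm E|G(0)H'|^2=\mathrm E|G(0)H|^2+\mathrm E|G(0)(H'-H)|^2.$$

So $H$ is the unique minimizer $H_c$, and $\int|G_nB_n|^2=\hat\sigma_p^2/\sigma^2\to V(c)$.

*Step 4: strong convergence.* Expanding the square now gives, for $\phi\in\mathcal D_c$,

$$\int|G_n|^2|B_n-1-\phi_n|^2\to\mathrm E|G(0)(H_c-1-\phi)|^2.$$

Fix $a\in(2,s)$ and split the circle according to whether $|G_n|>\eta$. Since $\mathrm P\{|G(0)|\le\eta\}\le\eta^2$, Hölder's inequality gives

$$\limsup|B_n-1-\phi_n|_2^2\le\eta^{-2}\mathrm E|G(0)(H_c-1-\phi)|^2+(C+\|\phi\|_a)^2\eta^{2-4/a}.$$

Let $\phi\to H_c-1$ in $\mathcal L^a$, and then let $\eta\to0$. Together with (3.2), this shows that for every continuous periodic $w$,

$$\int w|B_n-1|^2\to\{R(c)-1\}\int w.$$

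Taking $w=1$ gives $\mathrm{PE}_p=\sigma^2\int|B_n|^2\to\sigma^2R(c)$. Taking $w=|A|^2$ gives $|\hat{\mathbf a}_p-\mathbf a|^2\to(1+|\mathbf a|^2)\{R(c)-1\}$. These limits do not depend on the subsequence chosen in Step 3.

*Step 5: conclusion.* Paths and sequences of the kind used above exist, by (3.3) and Fatou's lemma. So $H_c$ exists for every $c\in[0,1]$, and $H_0=1$.

Let $c_j\to c$. On one such path choose increasing $n_j$ and orders $p_j\ge j$ for which $p_j/n_j$, $\hat\sigma^2_{p_j}/\sigma^2$ and $\mathrm{PE}_{p_j}/\sigma^2$ are within $1/j$ of $c_j$, $V(c_j)$ and $R(c_j)$. Steps 3 and 4, applied to $(n_j,p_j)$, show that $V$ and $R$ are continuous.

Any sequence of orders has a subsequence on which either $p$ is constant, or $p\to\infty$ and $p/n$ converges. For constant $p$ the three assertions follow from $\hat\gamma_k\to\gamma_k$. This proves uniformity.

If $H_c=1$ for some $c>0$, then by (3.5) the spectral measure of $|G(0)|^2$ vanishes on $(0,c)$. But it has density $1-y$ there. So $H_c\ne1$, which gives $V(c)<1<R(c)$. Finally, $V(c)>0$ because $G(0)\ne0$ almost surely. ∎

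Uniformity, continuity and the strict inequality for $R$ give the following consequence.

**Corollary 1.** *Assume (2.1) and (2.2). Let $\hat p\le n$ be an order, possibly chosen from the data, that tends to infinity in probability. Then $|\hat{\mathbf a}_{\hat p}-\mathbf a|\to0$, $\mathrm{PE}_{\hat p}\to\sigma^2$ and $\hat p/n\to0$ are equivalent, all limits being in probability.*

The case $p=n$ makes the remark of Wu and Pourahmadi (2009) precise. The unbanded predictor of full length is inconsistent, but its prediction error tends to the finite limit $R(1)\sigma^2$. In a regression with independent Gaussian rows, the corresponding factor is $1/(1-c)$, which diverges as $c\to1$.

## 4. Rates of Convergence and Akaike's Formula

With four moments, Theorem 2 also gives the exact size of the estimation error.

**Theorem 4.** *Assume (2.1), $\Delta_4(X)<\infty$ and $f_0>0$. For nonrandom orders $1\le p\le n$, $|\hat{\mathbf a}_p-\mathbf a_p|=O_P(\sqrt{p/n})$. If $p\to\infty$ and $p/n\to0$, then*

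$$\mathrm{PE}_p=\sigma_p^2+\sigma^2\frac pn\{1+o_P(1)\}. \tag{4.1}$$

**Proof.** For $2\le q,\beta<\infty$, martingale differences with values in $L^q$ satisfy

$$\big\|\,|\textstyle\sum_jd_j|_q\big\|_\beta^2\le C\sum_j\big\|\,|d_j|_q\big\|_\beta^2$$

(Pinelis (1994)). Apply this to $\mathcal P_{t-i}X_t\,\zeta^t$ and sum over $i$. For every set $T$ of at most $2p+1$ integers we get $\|\,|\sum_{t\in T}X_t\zeta^t|_q\|_4\le C\sqrt p$.

Let $X^*$ be the process with $\varepsilon_j$ replaced by an independent copy. The identity $X_sX_t-X_s^*X_t^*=(X_s-X_s^*)X_t+X_s^*(X_t-X_t^*)$ gives

$$\big\|\,|\mathcal P_jD_p|_q\big\|_2\le\frac{C\sqrt p}n\sum_{t=1}^n\delta_4(t-j),$$

where $\delta_4$ vanishes at negative arguments. The squares of these bounds sum to $O(p/n)$. Also $\max_\theta|\mathrm ED_p|=O(p/n)$. Hence

$$|D_p|_q=O_P(\sqrt{p/n})\qquad\text{for every }q<\infty. \tag{4.2}$$

Let $u=\hat A_p-A_p$. The sample and population normal equations give $c_k(Iu)=-c_k(D_pA_p)$ for $1\le k\le p$. The $A_p$ are uniformly bounded, so Theorem 2 yields $|u|_s=O_P(\sqrt{p/n})$ for some $s>2$. This proves the first assertion. By (4.2) and Hölder's inequality, it also gives $|D_pu|_2=O_P(p/n)$.

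The polynomials $\varphi_k=\zeta^k\bar A_{k-1}/\sigma_{k-1}$, $1\le k\le p$, with $A_0=1$ and $\sigma_0^2=\gamma_0$, form an orthonormal basis of the span of $\zeta,\dots,\zeta^p$ in $L^2(f)$. Therefore

$$\mathrm{PE}_p-\sigma_p^2=\int f|u|^2=\sum_{k=1}^p\Big|\int(D_pA_p+D_pu)\bar\varphi_k\Big|^2.$$

By Bessel's inequality, dropping $D_pu$ and centering $D_p$ changes the square root of this sum by $O_P(p/n)=o_P(\sqrt{p/n})$. Let $e_j=\hat\gamma_j-\mathrm E\hat\gamma_j$, and for $B=\sum_j\beta_j\zeta^j$ put $Z_k(B)=\sqrt n\sum_j\beta_je_{k-j}$. It remains to show that

$$\frac1p\sum_{k=1}^pZ_k(A_pA_{k-1}/\sigma_{k-1})^2\to\sigma^2\quad\text{in probability}. \tag{4.3}$$

By (2.3), $\|Z_k(B)\|_2\le C\sum_j|\beta_j|$. The coefficients of $A_pA_{k-1}/\sigma_{k-1}$ are bounded in $\ell^1$ and tend there to those of $A^2/\sigma$ as $k,p\to\infty$. So, at an arbitrarily small cost, we may replace these filters by a fixed polynomial $B$ close to $A^2/\sigma$.

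Again by (2.3), we may replace $X$ by any $X'$ with $\Delta_4(X-X')$ small. Obtain $X'_t$ by clipping $X_t$ at $\pm m$, conditioning on $\varepsilon_{t-m},\dots,\varepsilon_t$ and centering. The dependence measures of $X-X'$ are at most $2\min\{\delta_4(t),\|X_0-X_0'\|_4\}$. So $\Delta_4(X-X')\to0$ as $m\to\infty$, and the spectral densities converge uniformly.

Suppose then that $X$ is bounded and $m$-dependent. For $3m<j,k\le p$, the fourth cumulant terms in Bartlett's formula vanish, and

$$n\,\mathrm{cov}(e_j,e_k)=c_{j-k}(f^2)+O(p/n).$$

Thus, apart from boundedly many indices, $\mathrm{var}\,Z_k(B)=\int f^2|B|^2+O(p/n)$, and $\mathrm{cov}\{Z_j(B),Z_k(B)\}=O(p/n)$ once $|j-k|$ exceeds a constant. Joint fourth cumulants of the $Z_k(B)$ are $O(1/n)$, being $n^{-2}$ times a sum of $O(n)$ bounded nonzero terms. Consequently

$$\mathrm{cov}(Z_j^2,Z_k^2)=2\,\mathrm{cov}(Z_j,Z_k)^2+O(1/n).$$

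Chebyshev's inequality gives $p^{-1}\sum_kZ_k(B)^2\to\int f^2|B|^2$ in probability. For the original process $\int f^2|A^2/\sigma|^2=\sigma^2$, so (4.3) follows. ∎

By Theorem 3, the excess error stops tending to zero once $p/n$ is bounded away from zero, so (4.1) covers every growing order at which the predictor is consistent. Our proofs use the Toeplitz form of $\hat\Sigma_p$ and a moment of order above 2. They do not cover least squares fitting, the case $\alpha=2$, or the error in forecasting the observed realization itself. We also have no closed form for $V$ or $R$.
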